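# A time-averaged Fisher divergence attains the black-box limit of global sensitivity analysis for smooth, strongly log-concave posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global sensitivity analysis asks how far a posterior can move when its hyperparameters range over a neighbourhood. The Fisher divergence gives a cheap upper bound, but the bound can be arbitrarily loose. We determine how accurately the question can be answered when all negative log-posteriors on $\mathbb R^d$ have Hessians between $\alpha I$ and $LI$, with $\alpha>0$, and depend affinely on the hyperparameters. Averaging the score difference along the reference Langevin diffusion before squaring it gives a divergence that lies between $2\alpha$ and $2L$ times the Kullback–Leibler (KL) divergence. Hence one reference run estimates the worst-case KL divergence within any factor larger than $\sqrt{L/\alpha}$. The run has polynomial length whenever the sensitivity is at least inverse-polynomial. Conversely, any smaller factor requires exponentially many black-box queries in the worst case, even with exact draws from adaptively chosen candidate posteriors. The same statistic attains the exact threshold for the reverse KL divergence and for every Rényi divergence of order between zero and one.

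## 1 INTRODUCTION

A Bayesian analysis rests on prior scales, prior locations, learning rates and observation weights that are seldom known precisely. Global sensitivity analysis reports the largest change in the posterior over a set of plausible values (Berger, 1994). Computing this change is difficult. Refitting the model, as in Kurtek and Bharath (2015), covers only a few candidates. Reweighting one reference sample (Kallioinen et al., 2024) typically needs a sample size exponential in the divergence being measured (Chatterjee and Diaconis, 2018).

Odnoblyudova, Dellaporta and Briol (2026) proposed measuring sensitivity by the Fisher divergence (FD). Their method needs one reference run, reduces to a convex quadratic for exponential families, and bounds KL sensitivity from above when the candidates are strongly log-concave. It has since been extended to nonparametric neighbourhoods (*FDsens+*, 2026). The guarantee is one-sided, however, and the authors recommend using the FD mainly for relative comparisons. Section 5.1 shows that the FD can tend to infinity while the posteriors become indistinguishable.

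Two questions remain. How much does a single run reveal about the actual change in the posterior? And how much is lost by never sampling from the candidates?

We answer both for smooth, strongly log-concave posteriors with condition number $\kappa=L/\alpha$ and affinely entering hyperparameters. Our method replaces the score difference in the FD by its exponential moving average along the reference chain, taken at rate $\sqrt{\alpha L}$. The resulting *averaged Fisher divergence* (AFD) is still a convex quadratic in the hyperparameters, and it satisfies
$$\frac{\mathrm{AFD}}{2L}\le \mathrm{KL}\le\frac{\mathrm{AFD}}{2\alpha}$$
in every dimension, however far apart the posteriors are. It therefore determines KL sensitivity within a factor $\sqrt\kappa$.

We then show that this factor is a threshold. With $d$ parameters and $d$ hyperparameters, any black-box algorithm that guarantees a smaller factor needs $e^{\Omega(d)}$ queries. This holds even if it may evaluate all derivatives anywhere and draw exactly from any candidate. On the same instances, any larger factor is achieved by a reference run whose number of steps does not depend on $d$. In the worst case, then, subexponentially many refits give no better guarantee than one run. The corresponding thresholds are $\kappa$ for the Bhattacharyya distance and $\kappa^{3/2}$ for the reverse KL divergence, and the AFD attains them too.

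## 2 BACKGROUND

**Notation.** Capital letters $P,Q$ denote probability measures on $\mathbb R^d$, with densities $p,q$ and scores $s_p=\nabla\log p$. A *potential* is a negative log-density, specified up to an additive constant. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

### 2.1 Global Sensitivity and its Cost

Let $P\propto e^{-U}$ be a reference posterior, possibly generalised, and let $Q_\lambda\propto e^{-V_\lambda}$, $\lambda\in\Gamma\subset\mathbb R^k$, be the candidates. We measure change by
$$D_\beta(P,Q):=-\frac1{\beta(1-\beta)}\log\int p^{1-\beta}q^\beta,\qquad 0<\beta<1,$$
together with the limits $D_0:=\mathrm{KL}(P\|Q)$ and $D_1:=\mathrm{KL}(Q\|P)$. Thus $\beta D_\beta$ is the Rényi divergence of order $\beta$ of $Q$ from $P$, and $D_{1/2}$ is four times the Bhattacharyya distance. The global sensitivity is
$$S_\beta(\Gamma):=\sup_{\lambda\in\Gamma}D_\beta(P,Q_\lambda).$$
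When $P$ is itself a candidate, this equals the supremum-minus-infimum used by Odnoblyudova et al. (2026).

A *black-box algorithm* knows $\Gamma$ and the curvature bounds $\alpha,L$ introduced below. It may be randomised and adaptive, and it makes queries of two kinds:

- **Evaluation.** It chooses any $\theta$ and receives the values and all derivatives at $\theta$ of the unnormalised potentials $U$ and $V_\lambda$, for every $\lambda$.
- **Sampling.** It chooses $P$ or any $Q_\lambda$ and receives an exact independent draw.

This model covers refitting by MCMC, importance sampling, tempering, and adaptive searches over $\Gamma$ built on them. An output in $[S_\beta/F,\,FS_\beta]$ is called an *$F$-approximation*.

### 2.2 The Fisher Divergence and Entropy Bounds

The FD (Hyvärinen, 2005) is $\mathrm{FD}(P\|Q)=\mathbb E_P|s_p-s_q|^2$. For $\alpha$-strongly log-concave $Q$, the log-Sobolev inequality of Bakry and Émery (1985) states that $\mathrm{KL}(P\|Q)\le\mathrm{FD}(P\|Q)/(2\alpha)$. This inequality and the bounds of Huggins et al. (2018) underlie the existing sensitivity guarantees.

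Several refinements are close to our work. Cordero-Erausquin (2002) proved the log-Sobolev inequality by optimal transport. Indrei and Marcon (2014) combined the remainder in that proof with Caffarelli's contraction theorem to obtain stability estimates, and our upper bound uses the same two ingredients. For Gaussian $Q$, Ledoux, Nourdin and Peccati (2015) sharpened the inequality using a Stein discrepancy, which is a dual Sobolev norm of the score difference (see Courtade, Fathi and Pananjady, 2019). For Gaussian $P$ and concave $\log(q/p)$, the inequalities of Paouris and Valettas (2018) and Chen (2023) bound the KL divergence through the variance of $\log(q/p)$.

We need a quantity that can be computed from a non-Gaussian $P$ and that matches the KL divergence from both sides with the best possible constants.

## 3 METHODOLOGY

### 3.1 The Averaged Fisher Divergence as a Sensitivity Measure

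Fix $0<\alpha\le L$ and put $\kappa:=L/\alpha$ and $a:=\sqrt{\alpha L}$. Let $\mathcal P_{\alpha,L}$ be the set of distributions on $\mathbb R^d$ with a $C^2$ potential whose Hessian lies between $\alpha I$ and $LI$ everywhere.

**Assumption 1.** The reference $P$ and all candidates $Q_\lambda$ belong to $\mathcal P_{\alpha,L}$.

The assumption may be checked after any linear preconditioning, which leaves $D_\beta$ unchanged. For the candidates, it adds an upper curvature bound to the strong log-concavity under which Odnoblyudova et al. (2026, Proposition 3) control the KL divergence. Theorem 3 will show that strong log-concavity alone permits no finite approximation factor at subexponential cost.

Let $(\theta_t)_{t\in\mathbb R}$ be the stationary reference Langevin diffusion,
$$d\theta_t=-\nabla U(\theta_t)\,dt+\sqrt2\,dW_t .$$
With $g:=s_q-s_p$, we define
$$\mathrm{AFD}(P\|Q):=\mathbb E\left|\,a\int_0^\infty e^{-at}g(\theta_{-t})\,dt\right|^2,\qquad S^{\mathrm{AFD}}(\Gamma):=\sup_{\lambda\in\Gamma}\mathrm{AFD}(P\|Q_\lambda).$$
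Averaging keeps the part of the score difference that acts persistently on the chain and suppresses the part that cancels quickly. As in Kipnis and Varadhan (1986), the time average computes a dual norm.

**Proposition 1 (The AFD as a dual Sobolev norm).** *For $P,Q\in\mathcal P_{\alpha,L}$,*
$$\mathrm{AFD}(P\|Q)=\sup_{v}\frac{a\,(\mathbb E_P[g\cdot v])^2}{a\,\mathbb E_P|v|^2+\mathbb E_P\|\nabla v\|_F^2},$$
*where $v$ ranges over nonzero Lipschitz vector fields. In particular $\mathrm{AFD}\le\mathrm{FD}$, and $\mathrm{AFD}(P\|Q)=0$ if and only if $P=Q$.*

The proof is in Appendix A.1.

### 3.2 Estimation and Convex Quadratic Formulation

**Assumption 2.** The set $\Gamma$ is compact, and $\nabla V_\lambda(\theta)$ is affine in $\lambda$.

This covers exponential-family priors in natural parameters, learning rates and observation weights. Writing $\bar\lambda=(1,\lambda)$, we have $s_{q_\lambda}-s_p=J(\theta)\bar\lambda$ for a $d\times(k+1)$ matrix $J(\theta)$.

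Choose a step size $h\le1/L$ and a starting point $x_0$, and set $\bar J_0=J(x_0)$. With independent standard Gaussian vectors $\xi_j$, run
$$x_{j+1}=x_j-h\nabla U(x_j)+\sqrt{2h}\,\xi_{j+1},\qquad \bar J_{j+1}=e^{-ah}\bar J_j+(1-e^{-ah})J(x_j)$$
for $2m$ steps. Our estimator is
$$\widehat S^{\mathrm{AFD}}_m(\Gamma):=\sup_{\lambda\in\Gamma}\bar\lambda^\top\widehat A\bar\lambda,\qquad \widehat A:=\frac1m\sum_{j=m+1}^{2m}\bar J_j^\top\bar J_j .$$

The matrix $\widehat A$ is positive semi-definite, so the final optimisation has the same form as for the FD and needs no further queries. It is a polynomial-time trust-region problem for an ellipsoid and a vertex enumeration for a polytope. For a large box, a semidefinite relaxation solves it within a further factor $\pi/2$ (Nesterov, 1998).

**Theorem 1 (Finite-sample error from one run).** *Suppose Assumptions 1 and 2 hold, and let $r_0^2:=\mathbb E_{\theta\sim P}|\theta-x_0|^2$. For $\varepsilon,\delta\in(0,1)$, with probability at least $1-\delta$,*
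$$(1-\varepsilon)\sqrt{S^{\mathrm{AFD}}}-\eta\le\sqrt{\widehat S^{\mathrm{AFD}}_m}\le\frac{\sqrt{S^{\mathrm{AFD}}}+\eta}{1-\varepsilon},$$
*where*
$$\eta:=3Lr_0e^{-\alpha mh/2}+3\kappa L\sqrt{dh}+4\kappa\sqrt{\frac{(k+1)\log(3/\varepsilon)+\log(2/\delta)}{mh}} .$$

The proof is in Appendix A.2. The three terms account for initialisation, discretisation and Monte Carlo error. None depends on the diameter of $\Gamma$, so large sensitivities are the easiest to estimate in relative terms.

## 4 STRENGTH AND OPTIMALITY

### 4.1 Strength of the Measure

For $\beta\in[0,1]$, define
$$c_\beta^-:=\frac1{2L(1-\beta+\beta\kappa)},\qquad c_\beta^+:=\frac1{2\alpha(1-\beta+\beta/\kappa)} .$$

**Theorem 2 (Two-sided control of KL and Rényi divergences).** *For all $d\ge1$, $P,Q\in\mathcal P_{\alpha,L}$ and $\beta\in[0,1]$,*
$$c_\beta^-\,\mathrm{AFD}(P\|Q)\le D_\beta(P,Q)\le c_\beta^+\,\mathrm{AFD}(P\|Q).$$
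*Under Assumption 1 it follows that $c_\beta^-S^{\mathrm{AFD}}(\Gamma)\le S_\beta(\Gamma)\le c_\beta^+S^{\mathrm{AFD}}(\Gamma)$.*

The proof is in Appendix A.3. At $\beta=0$, the upper bound strengthens the Bakry–Émery inequality on this class without changing its constant. The lower bound has no counterpart for the FD.

The rate $a=\sqrt{\alpha L}$ makes the two halves of the proof fit together. The upper bound uses a transport map that stretches distances by at most $\sqrt\kappa$. The lower bound uses a map built from the averaged score, and at this rate that map shrinks distances by at most the same factor.

The theorem also gives raw values of the AFD a direct interpretation.

**Corollary 1 (Certificates of robustness and of sensitivity).** *For $P,Q\in\mathcal P_{\alpha,L}$,*
$$|\mathbb E_P\theta-\mathbb E_Q\theta|\le W_2(P,Q)\le\frac{\sqrt{\mathrm{AFD}}}{\alpha},$$
$$1-\exp\left(-\frac{\mathrm{AFD}}{2L(1+\sqrt\kappa)^2}\right)\le\mathrm{TV}(P,Q)\le\sqrt{\frac{\mathrm{AFD}}{4\alpha}} .$$

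The proof is in Appendix A.4. A small AFD certifies robustness. A large AFD certifies that some posterior probability changes substantially.

### 4.2 Optimality of the Measure

Define
$$F_\beta(\kappa):=\sqrt{c_\beta^+/c_\beta^-}=\left(\kappa\,\frac{1-\beta+\beta\kappa}{1-\beta+\beta/\kappa}\right)^{1/2},$$
so that $F_0=\sqrt\kappa$, $F_{1/2}=\kappa$ and $F_1=\kappa^{3/2}$.

**Theorem 3 (The exact black-box threshold).** *Fix $0<\alpha<L$ and $\beta\in[0,1]$, and consider instances satisfying Assumptions 1 and 2.*

*(a) Let $\varepsilon\in(0,1)$ and $\tau>0$, and draw $x_0$ from $P$. There are choices of $h$ and of*
$$m\le C\left(1+\frac d\tau\right)\left(1+\frac k\tau+\log\Big(1+\frac d\tau\Big)\right),$$
*with $C$ polynomial in $\kappa$ and $1/\varepsilon$, for which the following holds. On every instance with $S_\beta\ge\tau$, the output $\sqrt{c_\beta^-c_\beta^+}\;\widehat S_m^{\mathrm{AFD}}$ is a $(1+\varepsilon)F_\beta(\kappa)$-approximation with probability at least $2/3$. It uses one sampling query and $2m$ evaluation queries.*

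*(b) Let $1\le F<F_\beta(\kappa)$. There are $c,b_0>0$ such that the following holds for all large $d$, with $\Gamma$ either the box $[-b_0,b_0]^d$ or the centred ball of radius $b_0\sqrt d$. Any black-box algorithm that returns an $F$-approximation with probability at least $2/3$ on every instance with $S_\beta\ge cd$ needs more than $e^{cd}$ queries in the worst case.*

*For $\beta=0$, part (b) holds even when $q_\lambda\propto p\,e^{\lambda\cdot\theta}$, which corresponds to varying only the mean of a Gaussian prior.*

The proof is in Appendix A.5. Taking $k=d$ and $\tau=cd$ in (a) shows how abrupt the transition is. The query complexity is bounded in $d$ above $F_\beta(\kappa)$ and exponential in $d$ below it.

It also follows that neither constant in Theorem 2 can be improved uniformly in the dimension, since the algorithm in (a) would then contradict (b).

## 5 EXAMPLES

Both examples are analytical.

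### 5.1 A False Alarm for the Fisher Divergence

Let $\alpha<L$, $c=(L+\alpha)/2$, $b=(L-\alpha)/2$ and $r=d^{-1/3}$. Take
$$U(\theta)=\tfrac c2|\theta|^2,\qquad V(\theta)=U(\theta)+br^2\sum_{j=1}^d\cos(\theta_j/r).$$
Both distributions lie in $\mathcal P_{\alpha,L}$. A direct calculation gives
$$\mathrm{FD}(P\|Q)=\tfrac12db^2r^2\big(1-e^{-2/(cr^2)}\big)\sim\tfrac12b^2d^{1/3}.$$
For $f=U-V$ we have $\mathrm{KL}(P\|Q)=\log\mathbb E_Pe^{f-\mathbb E_Pf}$. Hoeffding's lemma, applied to each coordinate, gives $\mathrm{KL}(P\|Q)\le\frac12b^2d^{-1/3}$.

The FD therefore diverges while the posteriors merge. By Theorem 2, the AFD is at most $Lb^2d^{-1/3}$.

### 5.2 High-Dimensional Logistic Regression

For a design matrix $X$ with rows $X_i$ and labels $y_i\in\{\pm1\}$, let
$$V_\lambda(\theta)=\sum_{i=1}^nw_i\log\big(1+e^{-y_iX_i\cdot\theta}\big)+\frac12\sum_{j=1}^dt_j\theta_j^2-\nu\cdot\theta,\qquad\lambda=(w,t,\nu).$$
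Let $\Gamma$ be compact, contain the reference value, and satisfy $0\le w_i\le w_+$ and $0<t_-\le t_j\le t_+$. Both assumptions hold with $\alpha=t_-$ and $L=t_++w_+\|X\|_{\mathrm{op}}^2/4$.

If $X$ has independent $\mathcal N(0,1/d)$ entries and $n=O(d)$, then $\kappa=O(1)$ with high probability. Suppose $\Gamma$ allows every $\nu_j$ to move by a fixed amount. The score difference is then a constant vector of squared norm of order $d$, so $S_\beta=\Omega(d)$. Theorem 3(a) handles all $n+2d$ hyperparameters jointly with a number of Langevin steps that does not grow with $d$.

## 6 CONCLUSION

For smooth, strongly log-concave posteriors, averaging scores before squaring them turns the FD into a two-sided measure of sensitivity. With affinely entering hyperparameters, it keeps the single run and the convex quadratic objective. Its worst-case approximation factor cannot be improved by any black-box method of subexponential cost.

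This optimality is a worst-case statement about many hyperparameters. Refitting can do better when $\Gamma$ is low-dimensional, and so can methods that exploit the algebraic form of a model. Our results also require global curvature bounds and do not cover multimodal or heavy-tailed posteriors. Exact thresholds for those classes remain to be found.

# Supplementary Materials

## A Proofs of Theoretical Results

Members of $\mathcal P_{\alpha,L}$ have Gaussian tails and potentials of at most quadratic growth, so all expectations below are finite. For Lipschitz vector fields, put
$$\langle v,w\rangle_a:=a\,\mathbb E_P[v\cdot w]+\mathbb E_P\operatorname{tr}(\nabla v^\top\nabla w),\qquad\|v\|_a^2:=\langle v,v\rangle_a .$$
If $P\propto e^{-U}$ and $Q\propto e^{-V}$ lie in $\mathcal P_{\alpha,L}$, then $g=\nabla U-\nabla V$ is $(L-\alpha)$-Lipschitz.

### A.1 Proof of Proposition 1

Let $(\mathsf P_t)$ be the Langevin semigroup. It is self-adjoint on $L^2(P)$, and its Dirichlet form $\mathbb E_P[\nabla\phi\cdot\nabla\psi]$ has all Lipschitz functions in its domain (Bakry, Gentil and Ledoux, 2014).

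**Lemma 1.** *Let $u:=\int_0^\infty e^{-at}\mathsf P_tg\,dt$, defined coordinatewise. Then:*

1. *$\operatorname{Lip}(u)\le\sqrt\kappa-1$;*
2. *$\mathbb E_P[g\cdot v]=\langle u,v\rangle_a$ for every Lipschitz $v$;*
3. *$\mathrm{AFD}(P\|Q)=a\|u\|_a^2$.*

*Proof.* Two diffusions driven by the same Brownian motion satisfy $|\theta_t-\theta_t'|\le e^{-\alpha t}|\theta_0-\theta_0'|$. Hence $\operatorname{Lip}(\mathsf P_tg)\le(L-\alpha)e^{-\alpha t}$, and
$$\operatorname{Lip}(u)\le\frac{L-\alpha}{a+\alpha}=\frac{\kappa-1}{\sqrt\kappa+1}=\sqrt\kappa-1 .$$
The second claim is the weak form of the resolvent equation for $u$.

For the third, let $C(t):=\mathbb E_P[g\cdot\mathsf P_tg]$. Stationarity gives
$$\mathrm{AFD}=a^2\int_0^\infty\!\!\int_0^\infty e^{-a(t+t')}C(|t-t'|)\,dt\,dt'=a\int_0^\infty e^{-at}C(t)\,dt=a\,\mathbb E_P[g\cdot u].$$
This equals $a\|u\|_a^2$ by the second claim. ∎

By Lemma 1 and Cauchy–Schwarz, the supremum in Proposition 1 equals $a\|u\|_a^2=\mathrm{AFD}$. Dropping the gradient term from the denominator gives $\mathrm{AFD}\le\mathrm{FD}$. If $P\ne Q$, then $g\ne0$, and the choice $v=g$ shows that $\mathrm{AFD}>0$. ∎

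### A.2 Proof of Theorem 1

Fix an $L$-Lipschitz field $g$ and put $w=e^{-ah}$. Define
$$G_0=g(x_0),\qquad G_{j+1}=wG_j+(1-w)g(x_j),\qquad \bar G_t=a\int_0^\infty e^{-ar}g(\theta_{t-r})\,dr .$$
We compare the two seminorms
$$N(g):=(\mathbb E|\bar G_0|^2)^{1/2},\qquad \widehat N(g):=\Big(\frac1m\sum_{j=m+1}^{2m}|G_j|^2\Big)^{1/2}.$$

**Step 1: bias.** We use the standard synchronous coupling (Dalalyan, 2017), taking $\sqrt h\,\xi_{j+1}=W_{(j+1)h}-W_{jh}$. The spectral theorem, applied to the coordinate functions, gives $\mathbb E|\theta_t-\theta_0|^2\le2dt$. The map $x\mapsto x-h\nabla U(x)$ is $(1-\alpha h)$-Lipschitz. Therefore $e_j:=\|x_j-\theta_{jh}\|_{L^2}$ satisfies
$$e_{j+1}\le(1-\alpha h)e_j+Lh\sqrt{2dh},\qquad\text{so}\qquad e_j\le r_0e^{-\alpha hj}+\kappa\sqrt{2dh}.$$
For $\Delta_j:=\|G_j-\bar G_{jh}\|_{L^2}$ we have $\Delta_0\le Lr_0$ and
$$\Delta_{j+1}\le w\Delta_j+(1-w)L\big(e_j+\sqrt{2dh}\big).$$

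Unrolling this recursion bounds $\Delta_j$ by a convex combination. The initial term and the terms with index $i<j/2$ have total weight $w^{\lfloor j/2\rfloor}\le2e^{-\alpha hj/2}$, because $a\ge\alpha$ and $\alpha h\le1$. The remaining terms have $e^{-\alpha hi}\le e^{-\alpha hj/2}$. Hence, for $j>m$,
$$\Delta_j\le\Delta:=3Lr_0e^{-\alpha mh/2}+3\kappa L\sqrt{dh}.$$
Minkowski's inequality and stationarity now give $|(\mathbb E\widehat N(g)^2)^{1/2}-N(g)|\le\Delta$.

**Step 2: concentration.** Two noise sequences $\xi,\xi'$ give chains with
$$|x_{j+1}-x_{j+1}'|\le(1-\alpha h)|x_j-x_j'|+\sqrt{2h}\,|\xi_{j+1}-\xi_{j+1}'| .$$
Two applications of Young's convolution inequality yield
$$\|G-G'\|_{\ell^2}\le L\|x-x'\|_{\ell^2}\le\kappa\sqrt{2/h}\,\|\xi-\xi'\|_{\ell^2}.$$
Thus $\widehat N(g)$ is a $\sigma$-Lipschitz function of a standard Gaussian vector, with $\sigma=\kappa\sqrt{2/(mh)}$.

The Gaussian Poincaré inequality gives $0\le(\mathbb E\widehat N^2)^{1/2}-\mathbb E\widehat N\le\sigma$. By Gaussian concentration, with probability at least $1-\delta'$,
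$$|\widehat N(g)-N(g)|\le\Delta+\sigma+\sigma\sqrt{2\log(2/\delta')}\le\Delta+4\kappa\sqrt{\frac{\log(2/\delta')}{mh}}. \tag{1}$$

**Step 3: the supremum.** Let $\mathcal K$ be the convex hull of $\{\pm(s_{q_\lambda}-s_p):\lambda\in\Gamma\}$. It is a compact symmetric convex set of $L$-Lipschitz fields, of dimension at most $k+1$. The usual volume argument gives a set $\mathcal N\subset\mathcal K$ with $\mathcal K\subset\mathcal N+\varepsilon\mathcal K$ and $|\mathcal N|\le(3/\varepsilon)^{k+1}$. Every seminorm $\nu$ then satisfies
$$\max_{\mathcal N}\nu\le\sup_{\mathcal K}\nu=\sup_{\lambda\in\Gamma}\nu(s_{q_\lambda}-s_p)\le\frac{\max_{\mathcal N}\nu}{1-\varepsilon}.$$
Apply (1) to each element of $\mathcal N$ with $\delta'=\delta/|\mathcal N|$. The last display, used for $\nu=N$ and $\nu=\widehat N$, gives the result. ∎

### A.3 Proof of Theorem 2

We prove the case $\beta=0$ by transport, and then apply it along the geometric path from $P$ to $Q$.

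For a bi-Lipschitz bijection $T=\mathrm{id}+v$ of $\mathbb R^d$ with $\det\nabla T>0$ almost everywhere, set
$$\mathcal J(v):=\mathbb E_P\big[V(\theta)-V(\theta+v(\theta))+\log\det(I+\nabla v(\theta))\big].$$
By change of variables, $q_T:=(q\circ T)\det\nabla T$ is a probability density, and $\mathrm{KL}(P\|Q)-\mathcal J(v)=\mathrm{KL}(P\|Q_T)$. Hence
$$\mathcal J(v)\le\mathrm{KL}(P\|Q),\quad\text{with equality if $T$ pushes $P$ to $Q$.}\tag{2}$$
Integration by parts and Lemma 1 identify the linear part of $\mathcal J$:
$$\mathbb E_P[\operatorname{tr}\nabla v-\nabla V\cdot v]=\mathbb E_P[g\cdot v]=\langle u,v\rangle_a.\tag{3}$$

**Step 1: upper bound for $\beta=0$.** Caffarelli's theorem states that if $\nabla^2U\preceq LI$ and $\nabla^2V\succeq\alpha I$, then the gradient of a convex function that pushes $P$ to $Q$ is $\sqrt{L/\alpha}$-Lipschitz (Caffarelli, 2000; see Chewi and Pooladian, 2022, Theorem 1). Call this map $T$. Its inverse is the corresponding map from $Q$ to $P$, which is also Lipschitz. So (2) holds with equality, and $\nabla T$ is almost everywhere symmetric with eigenvalues in $(0,\sqrt\kappa]$.

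On that interval,
$$\log t\le t-1-\frac{(t-1)^2}{2\sqrt\kappa}.$$
Indeed, the right side minus the left vanishes at $t=1$ and has derivative $(t-1)(1/t-1/\sqrt\kappa)$. Summing over eigenvalues gives
$$\log\det(I+\nabla v)\le\operatorname{tr}\nabla v-\frac{\|\nabla v\|_F^2}{2\sqrt\kappa}.$$
Strong convexity gives $V(\theta)-V(\theta+v)\le-\nabla V\cdot v-\frac\alpha2|v|^2$. Since $\alpha=a/\sqrt\kappa$, equation (3) yields
$$\mathrm{KL}(P\|Q)\le\langle u,v\rangle_a-\frac{\|v\|_a^2}{2\sqrt\kappa}\le\frac{\sqrt\kappa}2\|u\|_a^2=\frac{\mathrm{AFD}}{2\alpha}.$$

**Step 2: lower bound for $\beta=0$.** Take $v:=u/\sqrt\kappa$. By Lemma 1, $\operatorname{Lip}(v)\le r:=1-1/\sqrt\kappa<1$. So $\mathrm{id}+v$ is a bi-Lipschitz bijection with positive Jacobian determinant.

For any real matrix $M$ with $\|M\|_{\mathrm{op}}\le r$, not necessarily symmetric, $|\operatorname{tr}M^j|\le r^{j-2}\|M\|_F^2$ for $j\ge2$. The power series of $\log\det$ therefore gives
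$$\log\det(I+M)\ge\operatorname{tr}M-\frac{\|M\|_F^2}{2(1-r)}=\operatorname{tr}M-\frac{\sqrt\kappa}2\|M\|_F^2 .$$
Also $V(\theta)-V(\theta+v)\ge-\nabla V\cdot v-\frac L2|v|^2$, and $L=a\sqrt\kappa$. By (2) and (3),
$$\mathrm{KL}(P\|Q)\ge\langle u,v\rangle_a-\frac{\sqrt\kappa}2\|v\|_a^2=\frac{\|u\|_a^2}{2\sqrt\kappa}=\frac{\mathrm{AFD}}{2L}.$$

**Step 3: all orders.** Let $B(\beta):=-\log\int p^{1-\beta}q^\beta$, and let $R_\beta$ have density proportional to $p^{1-\beta}q^\beta$. Then $R_\beta\in\mathcal P_{\alpha,L}$. By dominated convergence, $B\in C^1[0,1]$ with $B'=-\mathbb E_{R_\beta}\log(q/p)$. In particular $D_\beta$ is continuous on $[0,1]$.

For $0<\beta<1$, put
$$A_0:=\frac{\mathrm{KL}(R_\beta\|P)}{\beta^2}=\frac{B-\beta B'}{\beta^2},\qquad A_1:=\frac{\mathrm{KL}(R_\beta\|Q)}{(1-\beta)^2}=\frac{B+(1-\beta)B'}{(1-\beta)^2}.$$
Relative to the reference $R_\beta$, the score differences of $P$ and $Q$ are $-\beta g$ and $(1-\beta)g$. The AFD is quadratic in the score difference, so
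$$\frac{\mathrm{AFD}(R_\beta\|P)}{\beta^2}=\frac{\mathrm{AFD}(R_\beta\|Q)}{(1-\beta)^2}=:\rho .$$
Steps 1 and 2 place both $A_0$ and $A_1$ in $[\rho/(2L),\rho/(2\alpha)]$. Hence $A_1/\kappa\le A_0\le\kappa A_1$.

For any $\gamma>0$,
$$\frac{d}{d\beta}\big[(1-\beta+\gamma\beta)D_\beta\big]=\frac d{d\beta}\left[\frac B\beta+\frac{\gamma B}{1-\beta}\right]=\gamma A_1-A_0 .$$
Consequently, on $[0,1]$,
$$(1-\beta+\beta\kappa)D_\beta\ \text{ is non-decreasing},\qquad(1-\beta+\beta/\kappa)D_\beta\ \text{ is non-increasing}.\tag{4}$$
Comparing each with its value $D_0$ at $\beta=0$ and using Steps 1 and 2 completes the proof. ∎

### A.4 Proof of Corollary 1

The upper bounds follow from Theorem 2, Talagrand's inequality $W_2^2\le2\,\mathrm{KL}(P\|Q)/\alpha$ (Otto and Villani, 2000), and Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$.

For the lower bound,
$$1-\mathrm{TV}=\int\min(p,q)\le\int p^{1-\beta}q^\beta\le\exp\big(-\beta(1-\beta)c_\beta^-\,\mathrm{AFD}\big).$$
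Take $\beta=1/(1+\sqrt\kappa)$. ∎

### A.5 Proof of Theorem 3

By rescaling $\theta$, we may assume that $\alpha=1$ and $L=\kappa$.

**Part (a).** If $x_0\sim P$, then $\mathbb Er_0^2=2\operatorname{tr}\operatorname{Cov}(P)\le2d$. So $r_0^2\le20d$ with probability at least $0.9$. Condition on such an $x_0$ and apply Theorem 1 with $\varepsilon'=\varepsilon/20$ and $\delta=0.1$. Choose
$$h=\min\left\{\frac1\kappa,\frac{\varepsilon'^2\tau}{81\kappa^5d}\right\},$$
and let $m$ be the least positive integer with
$$mh\ge\max\left\{\frac{144\kappa^3\big[(k+1)\log(3/\varepsilon')+\log20\big]}{\varepsilon'^2\tau},\ \log\frac{1620\,\kappa^3d}{\varepsilon'^2\tau}\right\}.$$
This $m$ satisfies the stated bound, and each term of $\eta$ is at most $\frac13\varepsilon'\sqrt{\tau/\kappa}$.

Theorem 2 gives $S^{\mathrm{AFD}}\ge\tau/c_\beta^+\ge\tau/\kappa$, so $\eta\le\varepsilon'\sqrt{S^{\mathrm{AFD}}}$. Thus $\widehat S_m^{\mathrm{AFD}}$ is within a factor $1+\varepsilon$ of $S^{\mathrm{AFD}}$, with overall probability at least $0.8$. A second use of Theorem 2 proves (a).

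**Part (b).** We hide a direction of high sensitivity inside a cone that queries almost never meet. Hiding a direction is a classical device in oracle complexity (Nemirovski and Yudin, 1983; Brieden et al., 2001). Here the construction must also use almost the whole curvature range and withstand exact sampling.

By (4), $D_{\beta'}/D_\beta\to1$ as $\beta'\to\beta$, uniformly over dimensions and over distinct pairs in $\mathcal P_{1,\kappa}$. Since $F_\beta$ is continuous in $\beta$, it suffices to treat $0<\beta<1$. Constants in $O(\cdot)$ depend only on $\kappa$ and $\beta$.

**Step 1: the instances.** Fix a small $\varepsilon\in(0,1)$, let $d\ge1/\varepsilon$, and put $b_0=\varepsilon^{-1/2}$ and $b=b_0\sqrt d$. Let $\mathcal Z=\{\pm d^{-1/2}\}^d$. Both choices of $\Gamma$ contain $b\mathcal Z$ and lie in the ball of radius $b$.

Choose a smooth $\phi$ with $\phi=0$ on $(-\infty,0]$, $0\le\phi''\le1$, and $\phi''=1$ on $[1,\infty)$. For $z\in\mathcal Z$, define
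$$\ell_z(\theta):=z\cdot\theta-\varepsilon\sqrt{1+|\theta|^2},\qquad H_z:=\omega\,\phi(\ell_z),\qquad\omega:=\frac{\kappa-1}{(1+\varepsilon)^2+\varepsilon}.$$
We have $|\nabla\ell_z|\le1+\varepsilon$ and $-\varepsilon(1+|\theta|^2)^{-1/2}I\preceq\nabla^2\ell_z\preceq0$. Also $0\le\phi'(\ell_z)\le(\ell_z)_+\le|\theta|$. Therefore
$$-\omega\varepsilon I\preceq\nabla^2H_z\preceq\omega(1+\varepsilon)^2I .$$

The null instance and the instance indexed by $z$ are
$$U^0=\frac{1+\omega\varepsilon}2|\theta|^2,\qquad V^0_\lambda=\frac{\kappa-\omega\varepsilon}2|\theta|^2-\lambda\cdot\theta,$$
$$U^z=U^0+H_z,\qquad V^z_\lambda=V_\lambda^0-H_z .$$
By the choice of $\omega$, all Hessians lie between $I$ and $\kappa I$. Assumption 2 also holds.

**Step 2: the sensitivities.** For any potential $\Phi$ with Hessian between $I$ and $\kappa I$,
$$0\le-\log\int e^{-\Phi}-\min\Phi+\tfrac d2\log(2\pi)\le\tfrac d2\log\kappa .$$
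It follows that $|\beta(1-\beta)D_\beta-M(U,V)|\le\frac d2\log\kappa$, where
$$M(U,V):=\min\{(1-\beta)U+\beta V\}-(1-\beta)\min U-\beta\min V .$$

We evaluate $M$ on two simpler pairs. The pair $\big(\frac12|\theta|^2,\ \frac\kappa2|\theta|^2-\lambda\cdot\theta\big)$ has
$$M=\beta(1-\beta)c_\beta^-|\lambda|^2 .$$
For the pair
$$\Big(\tfrac12|\theta|^2+\tfrac{\kappa-1}2(z\cdot\theta)_+^2,\quad\tfrac\kappa2|\theta|^2-\tfrac{\kappa-1}2(z\cdot\theta)_+^2-bz\cdot\theta\Big),$$
all three minima lie on the ray $\{tz:t\ge0\}$. There the potentials equal $\kappa t^2/2$ and $t^2/2-bt$, so
$$M=\beta(1-\beta)c_\beta^+b^2 .$$

Since $\frac12(t-1)_+^2\le\phi(t)\le\frac12t_+^2$, these two pairs differ from $(U^0,V^0_\lambda)$ and $(U^z,V^z_{bz})$ respectively by $O(\varepsilon|\theta|^2+|\theta|)$. Every function being minimised is $1$-strongly convex, with gradient of norm at most $b$ at the origin. Its minimiser therefore has norm at most $b$, and $M$ changes by $O(\varepsilon b^2+b)$.

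Using $d=\varepsilon b^2$ and $b\le\varepsilon b^2$, we obtain
$$S_\beta^0=\big(c_\beta^-+O(\varepsilon)\big)b^2,\qquad S_\beta^z\ge\big(c_\beta^+-O(\varepsilon)\big)b^2 .$$
As $F^2<c_\beta^+/c_\beta^-$, we can fix $\varepsilon$ so that $S_\beta^z>F^2S_\beta^0$ and $S_\beta^0\ge c_\beta^-d/2$ for all $z$ and all $d\ge1/\varepsilon$.

**Step 3: a single query.** Let $z$ be uniform on $\mathcal Z$. Hoeffding's inequality gives $\mathbb P(z\cdot y>t|y|)\le e^{-t^2d/2}$ for every fixed $y$ and $t>0$.

Consider an evaluation query at $\theta$. If $\ell_z(\theta)<0$, then $H_z$ vanishes near $\theta$, and the two instances return the same answer. This fails with probability at most $e^{-\varepsilon^2d/2}$.

Now consider a sampling query. Under the null it returns a draw from $\nu^0=\mathcal N(\mu,\sigma^2I)$ for some $\mu$ and some $\sigma\le1$. Under $z$ it returns a draw from $\nu^z\propto e^{\pm H_z}\nu^0$, which is $1$-strongly log-concave.

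Outside an event of probability $e^{-\varepsilon^2d/8}$, we have $z\cdot\mu\le\varepsilon|\mu|/2$. Convexity and symmetry give
$$\mathbb E_{\nu^0}|\theta|\ge\max\{|\mu|,\sigma\sqrt d/2\}\ge|\mu|/2+\sigma\sqrt d/4 .$$
For such $z$ it follows that $\mathbb E_{\nu^0}\ell_z\le-\varepsilon\sigma\sqrt d/4$. Since $\ell_z$ is $2$-Lipschitz, Gaussian concentration gives, for $t\ge0$,
$$\nu^0(\ell_z>t)\le e^{-\varepsilon^2d/128}e^{-t^2/(8\sigma^2)},\qquad\text{so}\qquad\mathbb E_{\nu^0}(\ell_z)_+^2\le8e^{-\varepsilon^2d/128}.$$
We also have $|\nabla H_z|\le2\kappa(\ell_z)_+$. Pinsker's inequality and the Bakry–Émery inequality then give
$$\mathrm{TV}(\nu^0,\nu^z)^2\le\tfrac14\mathbb E_{\nu^0}|\nabla H_z|^2\le8\kappa^2e^{-\varepsilon^2d/128}.$$

For any fixed query of either kind, the total variation distance between the two answers, averaged over $z$, is therefore at most
$$p_d:=4\kappa e^{-\varepsilon^2d/256}.$$

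**Step 4: adaptive queries.** Run an algorithm with at most $n$ queries on the null instance and on instance $z$, using the same internal randomness. Couple the answers maximally for as long as the histories agree. The probability of a first disagreement at query $i$ is at most the expected total variation distance at the $i$-th query of the null run. The law of the null run does not depend on $z$. Averaging over $z$ therefore shows that, for some $z$, the two outputs differ with probability at most $np_d$.

If $n\le e^{cd}$ with $c=\min\{\varepsilon^2/512,\,c_\beta^-/2\}$, then $np_d<1/3$ for large $d$. By Step 2, however, a successful algorithm outputs a value at most $FS_\beta^0$ with probability at least $2/3$ under the null and at most $1/3$ under $z$. This is a contradiction.

**Step 5: prior means.** For the last claim, replace the reference potentials $U^0$ and $U^z$ by $V_0^0$ and $V_0^z$. Then $q_\lambda\propto p\,e^{\lambda\cdot\theta}$ in every instance, and Steps 3 and 4 are unchanged. In Step 2, the two values of $M$ become $\beta(1-\beta)|\lambda|^2/(2\kappa)$ and $\beta(1-\beta)b^2/2$. This rules out every $F<\sqrt\kappa$ for each $\beta\in(0,1)$, and hence for $\beta=0$ by (4). ∎
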